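\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\Hh}{\hat{\mathcal H}}
\newcommand{\vt}{\vartheta}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\toD}{\xrightarrow{D}}

\begin{document}
\title{\bf Permuted Granger Causality from One Trajectory:\\ Sharp Consistency, Null Law, and Exact Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The permuted Granger causality test of Gade and Rodu ranks the cross-validated error of a random network among the errors obtained after shuffling a covariate in time. Its consistency theorem assumes Gaussian residuals, and either many realizations or error free observation. Here the same statistic is shown to be consistent from one stationary ergodic trajectory with finite variance, and its permutation distribution is determined on the exponential scale. Among the $T!$ permutations, the fraction with error at most $\delta$ is $\exp\{-TR(\delta)+o_P(T)\}$, where $R$ is a conditional rate-distortion function. This gives the exact exponent of the permutation quantile, and shows that uniform consistency extends to subexponentially many permutations and no further. Under mixing and smoothness conditions, the limit law of the quantile is also found under the Granger null and local alternatives, with autocorrelation and feedback allowed. It yields a necessary and sufficient condition for uniformity, and a correction for heteroscedasticity.
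\end{abstract}

\section{Introduction}
One series is Granger causal for another when it sharpens a forecast that already uses the remaining information (Granger, 1969). Let $y_t\in\mathbb R^d$ be the response, let $w_t$ collect its lags and any additional variables, and let $x_t\in\mathbb R^p$ hold the lagged covariates under test. Write $v_t=(w_t,x_t)\in\mathbb R^D$.

\begin{definition}\label{def:gc}
Let $f_0(w_t)=\E[y_t|w_t]$ and $f_1(v_t)=\E[y_t|v_t]$. The series $x_t$ is Granger causal in mean for $y_t$ if $\vt_1<\vt_0$, where
\[
\vt_0=\E|y_t-f_0(w_t)|^2,\qquad \vt_1=\E|y_t-f_1(v_t)|^2 .
\]
\end{definition}

The nonlinear permuted Granger causality (NPGC) test of Gade and Rodu (2023) estimates the out-of-sample error $\hat\vt_1$ of a featurized regression. It repeats the fit after permuting the times of $x_t$, obtains $\hat\vt_2,\ldots,\hat\vt_M$, and reports the quantile $\hat Q_M$ of $\hat\vt_1$ in this list. The present work gives a sharp asymptotic theory for that procedure.

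\subsection{Permuted Granger Causality}
Theorem 1 of Gade and Rodu (2023) states that $\hat\vt_m$ is consistent for each fixed $m$. It assumes independent Gaussian residuals for every permutation and featurization, a bounded condition number, and a hierarchical model in which the residual variance of each featurization is unbiased for the target. It also needs infinitely many realizations, or infinitely many featurizations together with error free observation.

Theorem \ref{thm:1} below drops these assumptions. With one ergodic trajectory and one network of slowly growing width, the estimates converge to the two variances of Definition \ref{def:gc}. The convergence can be made uniform over $M$ permutations when $\log M=o(T)$. It fails when $\log M\sim cT$ with $c>0$, and the limit of the smallest estimate is then identified.

Their Theorem 4 gives convergence of $\hat Q_M$ under the alternative, with no rate. Theorem \ref{thm:4} gives the exact exponential rate. Their Theorem 3 gives a uniform null limit, by a proof that treats the $\hat\vt_m$ as independent draws. On one trajectory these estimates are dependent. The Granger null also permits $x_t$ to depend on its own past, on $w_t$ and on past responses, and permutation destroys all three links. Theorem \ref{thm:3} gives the limit law in that setting. It is not always uniform, but it is uniform for natural featurizers.

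\subsection{Related Methods}
The closest results on calibration concern marginal permutation without exchangeability. DiCiccio and Romano (2017) treat studentized regression coefficients, and Romano and Tirlea (2024) extend this to time series of fixed dimension. Tuvaandorj (2021) allows a growing number of instruments in a linear model. Ai and Niu (2026) calibrate studentized conditional independence statistics, including a refitted generalised covariance measure, by marginal permutation. Street and Sykulski (2026) resample a shifted series and prove validity for Gaussian vector autoregressions. Conditional and local permutations (Berrett et al., 2020; Kim et al., 2022) rely on a model for, or smoothness of, a conditional law. These results do not cover the NPGC statistic, which is an unstudentized prediction error with a growing number of features and dependent data.

Recent nonlinear Granger tests use other calibrations (Hui et al., 2025; Wieck-Sosa et al., 2025; Shi and Shah, 2026; Tian et al., 2026). The first three estimate a conditional mean or law of the covariate at a specified rate. No such estimate, and no smoothness of that law, is needed here. The mechanism behind Theorem \ref{thm:3} is the normal limit of a quadratic form with many degrees of freedom (Hong and White, 1995; Fan et al., 2001; Gupta and Seo, 2023). The new step is a joint limit for the original and permuted fits. The latter use future covariates, so their scores are not martingales.

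Under alternatives, Law et al. (2021) analyze the power of permutation tests built on flexible regressions. Large deviations are classical for fixed rank statistics and permuted empirical measures (Woodworth, 1970; Trashorras, 2008), and Harremo\"es (2009) uses rate-distortion theory to design goodness-of-fit tests. An exact exponent for a refitted regression of growing dimension appears to be new, even for independent data.

\section{Methodology}
One trajectory of length $T$ and one featurization are used. Euclidean and Frobenius norms are written $|\cdot|$, the operator norm $\|\cdot\|$, and transposition with a prime. Limits are taken as $T\to\infty$.

\subsection{Structure}
Let $v_t$ take values in a product set $\mathcal W\times\mathcal X$. A featurizer is a map $h:\mathcal W\times\mathcal X\to\mathbb R^N$ that may depend on $T$, but not on the data. In particular, any scaling of the inputs is fixed in advance. The NPGC network has units
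\begin{equation}\label{eq:net}
\tanh(\omega_{i0}+\omega_i'v),\qquad i=1,\ldots,N,
\end{equation}
with independent standard normal weights, which are conditioned on. The available predictors form the space $\mathcal G=\{B'h:B\in\mathbb R^{N\times d}\}$.

Let $\mu_1$ be the law of $v_t$, and $\mu_0$ the product of the laws of $w_t$ and $x_t$. Define the whitened features and their largest squared length by
\[
h_j=\Big(\int hh'\,d\mu_j\Big)^{-1/2}h,\qquad \zeta=\max_{j=0,1}\sup_v|h_j(v)|^2\ge N .
\]
A bound on $\zeta$ includes the requirement that both matrices be invertible.

\subsection{Estimating Granger Causal Influence}
As in the theory of Gade and Rodu (2023), the rows are split into prespecified folds $I_1,\ldots,I_K$ of a fixed size $b$. For a permutation $\pi$, regress $y_t$ on $h(w_t,x_{\pi(t)})$ by least squares. Let $\hat y_t^{\,\pi}$ be the prediction for row $t$ when its fold is left out, and set
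\[
\hat\vt(\pi)=\frac1T\sum_{t=1}^T|y_t-\hat y_t^{\,\pi}|^2 ,
\]
with $\hat\vt(\pi)=\infty$ if a training design is singular. Let $\pi_1$ be the identity, let $\pi_2,\pi_3,\ldots$ be independent uniform permutations, and put $\hat\vt_m=\hat\vt(\pi_m)$. The permutation distribution and the quantiles are
\[
\Hh(\delta)=\frac{\#\{\pi:\hat\vt(\pi)\le\delta\}}{T!},\qquad
\hat Q_M=\frac1M\sum_{m=1}^M\mathbf 1\{\hat\vt_m\le\hat\vt_1\},\qquad
\hat Q_\infty=\Hh(\hat\vt_1).
\]
The test rejects when $\hat Q_M\le\alpha$.

One variant is also studied. Let $\RSS(\pi)$ be the in-sample residual sum of squares. The quantile $\tilde Q_M$ is computed in the same way from the midpoint $\{\hat\vt(\pi)+\RSS(\pi)/T\}/2$.

\section{Theory}
The results on consistency and exponents use two conditions. The process $(y_t,v_t)$ is called geometrically mixing if its $\beta$-mixing coefficients satisfy $\beta(k)\le Ce^{-k/C}$.

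\begin{condition}\label{c:1}
The process $(y_t,v_t)$ is strictly stationary and ergodic, $\E|y_t|^2<\infty$, and the law of $x_t$ has no atoms.
\end{condition}

\begin{condition}\label{c:2}
One of the following holds.

(a) The vector $v_t$ has a Lebesgue density, and $h$ consists of the first $N$ units of an infinite network \eqref{eq:net}, with $N\to\infty$ sufficiently slowly.

(b) The process is geometrically mixing, and $\zeta=O(T^{1-\epsilon})$ for some $\epsilon>0$. For $j=0,1$, the distance from each function in $L^2(\mu_j;\mathbb R^d)$ to $\mathcal G$ tends to zero.
\end{condition}

In case (a), ``sufficiently slowly'' has the following meaning. For each process and almost every draw of the weights, there is a sequence $\bar N_T\to\infty$ such that the conclusions hold whenever $N\to\infty$ and $N\le\bar N_T$. Case (b) allows nearly $T$ features.

The result on the null law uses the next two conditions in place of these. The law of the process may then depend on $T$, but the constants may not.

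\begin{condition}\label{c:3}
The process is strictly stationary and geometrically mixing, $f_0$ and $f_1$ are bounded, and $T(\vt_0-\vt_1)/\sqrt{2N}\to\Delta\in[0,\infty)$. With $\mathcal F_t=\sigma(v_t,(y_s,v_s)_{s<t})$, the errors $u_t=y_t-f_1(v_t)$ satisfy $\E[u_t|\mathcal F_t]=0$ and $\E[|u_t|^k\,|\,\mathcal F_t]\le C_k$ for every $k$.
\end{condition}

\begin{condition}\label{c:4}
For some $\epsilon>0$, $N\ge T^\epsilon$ and $N\zeta=O(T^{1-\epsilon})$. There are $g_0,g_1\in\mathcal G$ such that $r_T=\max_j\sup|f_j-g_j|$ satisfies $Tr_T^2=o(\sqrt N)$.
\end{condition}

\subsection{Asymptotic Properties}
Let $I$ denote mutual information in nats. The conditional rate-distortion function (see Berger, 1971) and its inverse are
\[
R(\delta)=\inf\{I(y_t;a\,|\,w_t):\E|y_t-a|^2\le\delta\},\qquad
\delta_c=\inf\{\delta>0:R(\delta)\le c\}.
\]
The first infimum runs over all random vectors $a$ defined jointly with $(y_t,w_t)$. By Lemma \ref{l:R}, $R$ is continuous on $(0,\infty)$ and is positive exactly below $\vt_0$. Hence $\delta_0=\vt_0$, and $\delta_c<\vt_0$ whenever $c>0$ and $\vt_0>0$.

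\begin{theorem}\label{thm:1}
Under Conditions \ref{c:1} and \ref{c:2}, with $M=M_T\ge2$:
\begin{enumerate}
\item[(i)] $\hat\vt_1\toP\vt_1$;
\item[(ii)] if $\zeta\log M=o(T)$, then $\max_{2\le m\le M}|\hat\vt_m-\vt_0|\toP0$;
\item[(iii)] if $T^{-1}\log M\to c\in[0,\infty]$, then $\min_{2\le m\le M}\hat\vt_m\toP\delta_c$.
\end{enumerate}
\end{theorem}

In case (a), $\zeta$ is finite for each $N$. Part (ii) therefore covers any sequence with $\log M=o(T)$ once $N$ grows slowly enough, and part (iii) shows that this range cannot be enlarged. The threshold comes from the following description of the permutation distribution.

\begin{theorem}\label{thm:2}
Under Conditions \ref{c:1} and \ref{c:2}, for every $\delta>0$,
\[
-\frac1T\log\Hh(\delta)\toP R(\delta).
\]
\end{theorem}

The limit depends on neither the featurizer nor the law of $x_t$. In effect, a shuffled covariate acts as a random codeword for the response, and refitting supplies the best decoder.

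\subsubsection{Under the Null Hypothesis}
Let $x^{(2)},x^{(3)},\ldots$ be independent copies of $x_t$, independent of the process. Define
\begin{equation}\label{eq:ideal}
\xi^{(1)}=h_1(v_t)\otimes u_t,\qquad \xi^{(m)}=h_0(w_t,x^{(m)})\otimes u_t\ \ (m\ge2),\qquad \Gamma_{mn}=\E[\xi^{(m)}\xi^{(n)\prime}].
\end{equation}
These matrices have bounded operator norm. Suppose, as is always true along a subsequence, that
\[
\frac{|\Gamma_{mn}|^2}{N}\to\gamma_{mn},\qquad
\frac{\tr\Gamma_{22}-\tr\Gamma_{11}}{\sqrt{2N}}\to\nu\in[-\infty,\infty].
\]
Put $\sigma^2=\gamma_{22}-\gamma_{23}$ and $\tau^2=\gamma_{11}-2\gamma_{12}+\gamma_{23}$. Let $Z$ be standard normal, with distribution function $\Phi$.

\begin{theorem}\label{thm:3}
Under Conditions \ref{c:3} and \ref{c:4}, if $\sigma^2>0$ and $M\to\infty$, then $\tau^2\ge0$ and
\[
\hat Q_M\toD\Phi\Big(\frac{\tau Z-\Delta-\nu}{\sigma}\Big),\qquad
\tilde Q_M\toD\Phi\Big(\frac{\tau Z-\Delta}{\sigma}\Big).
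\]
Under the null $\vt_0=\vt_1$, the limit of $\hat Q_M$ is thus uniform if and only if $\tau=\sigma$ and $\nu=0$. The limit of $\tilde Q_M$ is uniform if and only if $\tau=\sigma$.
\end{theorem}

\subsubsection{Under the Alternative Hypothesis}
Theorem \ref{thm:3} covers local alternatives. At a fixed alternative, the quantile is exponentially small.

\begin{theorem}\label{thm:4}
Under Conditions \ref{c:1} and \ref{c:2}, if $\vt_1>0$ and $T^{-1}\log M\to c\in[0,\infty]$, then
\[
-\frac1T\log\hat Q_\infty\toP R(\vt_1),\qquad -\frac1T\log\hat Q_M\toP\min\{c,R(\vt_1)\}.
\]
The exponent $R(\vt_1)$ is positive if and only if $x_t$ is Granger causal in mean. If $c<R(\vt_1)$, then $\PP(\hat Q_M=1/M)\to1$.
\end{theorem}

The choice $a=f_1(v_t)$ shows that $R(\vt_1)$ is at most the transfer entropy $I(y_t;x_t|w_t)$.

\section{Examples}
\subsection{Gaussian Residuals}
Let $d=1$, and let $y_t-f_0(w_t)$ be Gaussian and independent of $w_t$. Shannon's formula gives $R(\delta)=\frac12\log(\vt_0/\delta)$ for $\delta\le\vt_0$. Theorems \ref{thm:1} and \ref{thm:4} become
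\[
\min_{2\le m\le M}\hat\vt_m\toP e^{-2c}\vt_0,\qquad -\frac1T\log\hat Q_\infty\toP\frac12\log\frac{\vt_0}{\vt_1}.
\]
The last limit is half the causality measure of Geweke (1982), formed from the nonlinear prediction variances. If $y_t-f_1(v_t)$ is also Gaussian and independent of $v_t$, it equals the transfer entropy.

\subsection{Featurizers with a Uniform Null Law}
\begin{corollary}\label{cor:1}
Assume Condition \ref{c:3} and $M\to\infty$. Let $v_t\in[0,1]^D$ have a density bounded away from zero, and let $f_0,f_1$ have bounded H\"older norms of order $s$. Let $N\asymp T^\rho$ with $\rho>2D/(4s+D)$, and use one of two featurizers:
\begin{enumerate}
\item[(P)] piecewise polynomials of degree $\lceil s\rceil$ on a regular grid, with $\rho<1/2$;
\item[(N)] the network \eqref{eq:net}, with $N=\binom{n+D}{D}$ for an integer $n$, with $\rho<1/3$, and with inputs multiplied by a sufficiently small deterministic $\varsigma_T>0$.
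\end{enumerate}
If $\operatorname{Cov}(u_t|v_t)=\Sigma$ for a fixed $\Sigma\ne0$, then $\hat Q_M\toD\Phi(Z-\Delta/|\Sigma|)$.

For (P), if $\operatorname{Cov}(u_t|v_t)=\Sigma(w_t)$ for a fixed continuous $\Sigma(\cdot)\not\equiv0$, then $\tilde Q_M\toD\Phi(Z-\Delta/\sigma)$ with $\sigma^2=\int|\Sigma(w)|^2dw$.
\end{corollary}

With constant error covariance, the unmodified NPGC rule therefore has limiting level $\alpha$, even under feedback. Its local power is $\Phi(\Phi^{-1}(\alpha)+\Delta/|\Sigma|)$. The ranges of $\rho$ are nonempty for $s>3D/4$ and $s>5D/4$, respectively.

\subsection{A Featurizer with a Nonuniform Null Law}
Let $(w_t,x_t)$ be i.i.d., and let $y_t$ be i.i.d.\ standard normal and independent of them. Every permutation then has the same Gaussian errors and the same variance parameter.

Let a cell index $i(w_t)$ be uniform on $\{1,\ldots,N\}$. Let it be independent of a pair of symmetric signs $e(w_t),\tilde e(x_t)$ with correlation $\varrho\in(-1,1)$. Take $N\asymp T^{1/3}$ and the features $\mathbf 1\{i(w)=k\}\{e(w)+\tilde e(x)\}$, $k\le N$. Direct calculation gives $\zeta=O(N)$ and
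\[
\Gamma_{11}=\Gamma_{22}=\mathbf I,\qquad \Gamma_{23}=\tfrac12\mathbf I,\qquad \Gamma_{12}=\tfrac12\sqrt{1+\varrho}\;\mathbf I .
\]
Thus $\nu=0$ and $\tau^2/\sigma^2=1-2\varrho/3$. At $\varrho=-3/4$, a test of nominal level $0.05$ has limiting size about $0.09$. Equal variance parameters and Gaussian errors do not by themselves make the quantile uniform.

\section{Discussion}
For consistency, NPGC needs neither repeated trials nor Gaussian errors, and its behavior under fixed alternatives is governed by the single function $R$. Calibration is more delicate, since it depends on the featurizer through $\tau/\sigma$ and $\nu$.

Several limits should be noted. All results are asymptotic and assume stationarity, whereas Wieck-Sosa et al.\ (2025) and Shi and Shah (2026) allow nonstationary data. The ergodic case gives no explicit growth rate for $N$. Theorems \ref{thm:1}, \ref{thm:2} and \ref{thm:4} cover the original network, but Corollary \ref{cor:1} verifies uniformity for it only after its inputs are rescaled. Whether uniformity holds at unit scale is left open.

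\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Ai, J. and Niu, Z. (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.
\item Berger, T. (1971). \emph{Rate Distortion Theory}. Prentice-Hall.
\item Berrett, T., Wang, Y., Barber, R. and Samworth, R. (2020). The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B} 82.
\item Bregman, L. (1973). Some properties of nonnegative matrices and their permanents. \emph{Soviet Math. Dokl.} 14.
\item DiCiccio, C. and Romano, J. (2017). Robust permutation tests for correlation and regression coefficients. \emph{J. Amer. Statist. Assoc.} 112.
\item El Gamal, A. and Kim, Y.-H. (2011). \emph{Network Information Theory}. Cambridge University Press.
\item Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. \emph{Ann. Statist.} 29.
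\item Gade, N. and Rodu, J. (2023). Nonlinear permuted Granger causality. arXiv:2308.06220.
\item Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. \emph{J. Amer. Statist. Assoc.} 77.
\item Granger, C. (1969). Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica} 37.
\item Gupta, A. and Seo, M. (2023). Robust inference on infinite and growing dimensional time-series regression. \emph{Econometrica} 91.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Harremo\"es, P. (2009). Testing goodness-of-fit via rate distortion. arXiv:0903.5426.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23.
\item Hong, Y. and White, H. (1995). Consistent specification testing via nonparametric series regression. \emph{Econometrica} 63.
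\item Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4.
\item Hui, Y., Liu, C. and Song, X. (2025). A deep-learning-based doubly robust test for Granger causality. arXiv:2509.15798.
\item Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. \emph{Ann. Statist.} 50.
\item Law, M., Ritov, Y., Zhang, R. and Zhu, Z. (2021). Rank-constrained least-squares: prediction and inference. arXiv:2111.14287.
\item Mackey, L., Jordan, M., Chen, R., Farrell, B. and Tropp, J. (2014). Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.} 42.
\item R\"ollin, A. (2013). Stein's method in high dimensions with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49.
\item Romano, J. and Tirlea, M. (2024). Least squares-based permutation tests in time series. arXiv:2404.06238.
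\item Shi, J. and Shah, R. (2026). Conditional independence testing in time series. arXiv:2609.20772.
\item Street, J. and Sykulski, A. (2026). Shifted block bootstrap for Granger causality testing. arXiv:2612.29000.
\item Sussmann, H. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5.
\item Tian, Y., Waterbury, A. and D\"uker, M.-C. (2026). RKHS-based inference for nonlinear Granger causality via conditional centering. arXiv:2609.22007.
\item Trashorras, J. (2008). Large deviations for symmetrised empirical measures. \emph{J. Theoret. Probab.} 21.
\item Tropp, J. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.
\item Tuvaandorj, P. (2021). Robust permutation tests in linear instrumental variables regression. arXiv:2111.13774.
\item Wieck-Sosa, M., Haddad, M. and Ramdas, A. (2025). The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647.
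\item Woodworth, G. (1970). Large deviations and Bahadur efficiency of linear rank statistics. \emph{Ann. Math. Statist.} 41.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.
\end{list}}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\section*{Theory Supplement}
\subsection*{Tools for Theoretical Results}
Four published inequalities are used.
\begin{enumerate}
\item[(A)] (Tropp, 2015, Theorem 6.1.1.) If $z_i\in\mathbb R^N$ are i.i.d.\ with $\E z_iz_i'=\mathbf I$ and $|z_i|^2\le\zeta$, then $\E\|\sum_{i\le n}(z_iz_i'-\mathbf I)\|\le\sqrt{2n\zeta\log 2N}+\zeta\log 2N$.

\item[(B)] (Mackey et al., 2014, Corollary 10.3, applied after centering.) Let $A_{ts}$, $t,s\le n$, be positive semidefinite $N\times N$ matrices of norm at most $L$, whose average $\bar A$ has norm at most $2$. For a uniform permutation $\pi$, $0<\eta\le1$ and an absolute constant $C$,
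\[
\PP\Big(\Big\|\frac1n\sum_tA_{t\pi(t)}-\bar A\Big\|\ge\eta\Big)\le2Ne^{-\eta^2n/(CL)} .
\]

\item[(C)] (Bregman, 1973.) A zero-one square matrix with positive row sums $k_t$ has permanent at most $\prod_t(k_t!)^{1/k_t}$.

\item[(D)] (Gy\"orfi et al., 2002, Theorem 9.1.) Let a class of functions take values in an interval of length $L$, and have at most $\Pi$ distinct restrictions to any $n$ points. For an i.i.d.\ sample of size $n$, some sample mean differs from its expectation by more than $\eta$ with probability at most $8\Pi e^{-n\eta^2/(128L^2)}$.
\end{enumerate}

\paragraph{Cross-validation.} For a given $\pi$, let $P$ be the hat matrix. Let $P_k$ and $\hat U_k$ be its diagonal block and the in-sample residuals on fold $k$. When the training designs are nonsingular, the held-out residuals are $(\mathbf I-P_k)^{-1}\hat U_k$. If $\sum_th_jh_j'(w_t,x_{\pi(t)})\succeq n\mathbf I$ for some $j$ and some $n>b\zeta$, then these designs are nonsingular and $\|P_k\|\le b\zeta/n$. In that case
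\begin{equation}\label{eq:cv}
\RSS(\pi)\le T\hat\vt(\pi)\le(1-b\zeta/n)^{-2}\,\RSS(\pi).
\end{equation}
The left inequality holds for every $\pi$.

\paragraph{Decoupling.} Put $\ell=\lceil\log^2T\rceil$, and call a quantity \emph{negligible} if it is $O(T^{-k})$ for every $k$. Suppose that several sets of times in $\{1,\ldots,T\}$ lie at mutual distance at least $\ell$. The joint law of their observations is then within $2T\beta(\ell)$ in total variation of the product of their laws. To see this, cut the union into maximal runs from one set and detach the runs one at a time, as in Yu (1994).

Under geometric mixing this error is negligible. By Cauchy--Schwarz, so is the change in the mean of a variable whose second moment is polynomial in $T$ under both laws.

\paragraph{Quantization.} A \emph{quantizer} $\kappa$ clips each coordinate to a bounded interval and rounds it to the nearest multiple of a mesh size. It has finitely many thresholds, all nonzero. On $n$ points, each coordinate of $\kappa\circ g$, $g\in\mathcal G$, is determined by $O(n)$ half-spaces in the coefficient space $\mathbb R^N$. By Sauer's lemma,
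\begin{equation}\label{eq:count}
\{\kappa\circ g:g\in\mathcal G\}\ \text{has at most}\ (Cn)^{d(N+1)}\ \text{restrictions to any $n$ points.}
\end{equation}
Let $R_\kappa$ be the function $R$ with $\kappa(y_t)$ in place of $y_t$. For $\lambda\ge0$ define
\[
F_g(y,w,x)=e^{-\lambda|\kappa(y)-\kappa(g(w,x))|^2},\qquad \Lambda=\inf_{\delta\ge0}\{R_\kappa(\delta)+\lambda\delta\}.
\]
All the $F_g$ take values in $[c_0,1]$ for some $c_0>0$.

For any kernel $q(\cdot|w)$ on the range of $\kappa$, the usual variational bound of rate-distortion theory holds:
\begin{equation}\label{eq:var}
\E\log\sum_aq(a|w_t)e^{-\lambda|\kappa(y_t)-a|^2}\le-\Lambda .
\end{equation}
Indeed, draw $a$ from the law $q^*$ proportional to the summands. The left side equals $-\E\,\mathrm{KL}(q^*\|q)-\lambda\E|\kappa(y_t)-a|^2$, and $\E\,\mathrm{KL}(q^*\|q)\ge I(\kappa(y_t);a|w_t)$.

\subsection*{Proofs}
\begin{lemma}\label{l:R}
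If $\E|y_t|^2<\infty$, then $R$ is convex and nonincreasing, is finite and continuous on $(0,\infty)$, and vanishes exactly on $[\vt_0,\infty)$.
\end{lemma}
\begin{proof}
Monotonicity is clear, and convexity follows by mixing two conditional laws of $a$. A finite-valued approximation of $y_t$ gives finiteness, and hence continuity. The choice $a=f_0(w_t)$ gives $R(\vt_0)=0$.

Let $[\cdot]$ denote projection on the ball of radius $L$. Compare $a$ with a version that is conditionally independent of $y_t$ given $w_t$. Pinsker's inequality yields
\[
\E|y_t-a|^2\ge\E|[y_t]-[a]|^2\ge\E\big|[y_t]-\E([y_t]|w_t)\big|^2-4L^2\sqrt{I(y_t;a|w_t)/2}.
\]
If $R(\delta)=0$, let the information tend to zero and then $L\to\infty$. This gives $\delta\ge\vt_0$.
\end{proof}

\begin{lemma}\label{l:gram}
Assume stationarity, geometric mixing and $\zeta=O(T^{1-\epsilon})$. Let $n=\lfloor\varepsilon T\rfloor$ for a fixed $\varepsilon\in(0,1]$, and let $\pi$ be a uniform permutation of $\{1,\ldots,n\}$. Then
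\[
\E\Big\|\frac1n\sum_{t\le n}h_1h_1'(v_t)-\mathbf I\Big\|+\E\Big\|\frac1n\sum_{t\le n}h_0h_0'(w_t,x_{\pi(t)})-\mathbf I\Big\|=O\big(\ell\sqrt{\zeta/T}\big).
\]
\end{lemma}
\begin{proof}
Consider the second term. The expected number of rows with $|t-\pi(t)|<\ell$ is at most $2\ell$, so these rows contribute $O(\ell\zeta/T)$. Given $\pi$, join two remaining rows if their time sets $\{t,\pi(t)\}$ are at distance less than $\ell$. This graph can be colored with $8\ell$ colors, and each color class decouples into an i.i.d.\ sample from $\mu_0$.

We sum (A) over the classes and divide by $n$, which gives $O(\sqrt{\ell\zeta\log T/T}+\ell\zeta\log T/T)$. For the first term we use residue classes modulo $\ell$.
\end{proof}

The next lemma contains everything that Theorems \ref{thm:1}, \ref{thm:2} and \ref{thm:4} need from Condition \ref{c:2}. A \emph{step function} is one that depends on $(w,x)$ only through a finite-valued function of $w$ and a finite-valued function of $x$.

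\begin{lemma}\label{l:lln}
Assume Conditions \ref{c:1} and \ref{c:2}, and fix countably many choices of $\varepsilon,g,\kappa,\lambda$. Then $\zeta\log T=o(T)$, and the following hold for each choice.
\begin{enumerate}
\item[(i)] With $n=\lfloor\varepsilon T\rfloor$, both $T^{-1}\sum_th_1h_1'(v_t)$ and $n^{-2}\sum_{t,s\le n}h_0h_0'(w_t,x_s)$ are $\mathbf I+o_P(1)$ in operator norm.
\item[(ii)] $\RSS(\pi_1)/T\toP\vt_1$.
\item[(iii)] If $g$ is a step function and $g_T$ is its $L^2(\mu_0)$ projection on $\mathcal G$, then $\sup|g_T-g|^2=O(\zeta)$ and $T^{-2}\sum_{t,s}|g_T-g|^2(w_t,x_s)\toP0$.
\item[(iv)] $\displaystyle\sup_{g\in\mathcal G}\frac1T\sum_t\log\Big\{\frac1T\sum_sF_g(y_t,w_t,x_s)\Big\}\le-\Lambda+o_P(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The supremum bound in (iii) follows from $\sup|g_T|^2\le\zeta\int|g_T|^2d\mu_0$.

\emph{Case (b).} Part (i) follows from Lemma \ref{l:gram}, using Jensen's inequality to average over $\pi$.

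For (ii), let $\bar g$ be the $L^2(\mu_1)$ projection of $f_1$ on $\mathcal G$, and let $e_t=y_t-\bar g(v_t)$. The ergodic theorem for $y_t-f_1(v_t)$ and Markov's inequality for $f_1-\bar g$ give $T^{-1}\sum|e_t|^2\toP\vt_1$. The matrices $h_1(v_t)e_t'$ are centered and have second moment $O(\zeta)$. We decouple each residue class modulo $\ell$, and apply Chebyshev's inequality and a union bound. Since $\ell^2\zeta/T\to0$, the average of these matrices is $o_P(1)$ in Frobenius norm. By (i), regressing $e_t$ on the features then lowers its mean square by $o_P(1)$.

In (iii), the double average has mean at most $\int|g_T-g|^2d\mu_0+C\zeta\{\ell/T+\beta(\ell)\}$, which tends to zero.

For (iv), fix an integer $J$. For each $g$, sampling indices at random shows that some $s_1,\ldots,s_J$ satisfy
\[
\frac1T\sum_t\Big|\frac1J\sum_jF_g(y_t,w_t,x_{s_j})-\frac1T\sum_sF_g(y_t,w_t,x_s)\Big|\le J^{-1/2}.
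\]
At a cost of $J^{-1/2}/c_0$, we may thus replace the inner average by an average over one of $T^J$ tuples.

Fix a tuple, discard the $O(\ell)$ times within $\ell$ of it, and split the rest into residue classes. Each class decouples into an i.i.d.\ sample of size about $T/\ell$, independent of $(x_{s_j})$. Given $(x_{s_j})$, the functions $\log J^{-1}\sum_jF_g(\cdot,\cdot,x_{s_j})$ are bounded and have mean at most $-\Lambda$, by \eqref{eq:var}. By \eqref{eq:count} and (D), a deviation of fixed size has probability at most $\exp\{CN\log T-T/(C\ell)\}$ plus a negligible term. This survives a union bound over classes and tuples. Letting $J\to\infty$ proves (iv).

\emph{Case (a).} Almost surely, the affine functions in \eqref{eq:net} are nonconstant and no two agree up to sign. The units and the constant $1$ are then linearly independent (Sussmann, 1992). They are analytic, so a nontrivial combination vanishes only on a Lebesgue null set. Both $\mu_j$ have densities, and hence $\zeta<\infty$ for each $N$.

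The span of all tanh units is dense in $L^2$ of any finite measure (Hornik, 1991). The weights are almost surely dense in the parameter space, so the sampled units also have dense span.

First hold $N$ fixed. By ergodicity, the empirical laws of $w_t$ and of $x_t$, with any finite labels appended, converge weakly almost surely. So does their product. This gives (i). The quantities in (ii) and (iii) converge to their population versions, which tend to $\vt_1$ and $0$ as $N\to\infty$.

For (iv), $\kappa(g(v))$ is determined by the signs of a fixed number of forms $\theta'(1,h(v)')'$ with $|\theta|=1$. Fix such a tuple of unit vectors and $\eta>0$. Choose a continuous $\chi$ with values in $[0,1]$, equal to $1$ on a set of $\mu_0$-measure at least $1-\eta$, and with compact support avoiding the zeros of the forms. All $g$ whose tuple is sufficiently near this one have the same signs on that support. They share the majorant $\bar F=\chi F_g+1-\chi$, which is continuous in $v$. By compactness, finitely many such majorants serve all $g$.

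For each majorant, the average over $s$ converges locally uniformly in $w$. By the ergodic theorem, the outer average converges to $\E\log\int\bar F(y_t,w_t,x)\,\PP(x_t\in dx)$. By \eqref{eq:var}, this is at most $-\Lambda+\eta/c_0$. So (iv) holds for fixed $N$.

We now have countably many error terms. For each $N$, each converges in probability to a constant, and that constant tends to zero with $N$. Choose $\bar N_T\to\infty$ so slowly that the convergence is uniform over $N\le\bar N_T$ and over the first $\bar N_T$ terms, and that $\zeta\log T=o(T)$ for these $N$.
\end{proof}

In what follows, levels and tolerances are taken rational, so only countably many instances of Lemma \ref{l:lln} are used. The upper bound for $\Hh$ comes from an estimate of a permanent.

\begin{lemma}\label{l:up}
Under Conditions \ref{c:1} and \ref{c:2}, $T^{-1}\log\Hh(\delta)\le-R(\delta)+o_P(1)$ for rational $\delta>0$.
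\end{lemma}
\begin{proof}
Let $F$ be a $T\times T$ matrix with entries in $[c_0,1]$ and row sums $k_t$. Row $t$ is dominated by a convex combination of zero-one rows with $\lceil k_t\rceil$ ones. Multilinearity, (C) and Stirling's formula give
\begin{equation}\label{eq:per}
\frac1{T!}\sum_\pi\prod_tF_{t\pi(t)}\le T^{C}\prod_t\frac{k_t}T,
\end{equation}
where $C$ depends only on $c_0$.

Fix $\eta>0$. Choose $\kappa$ so that $\E|y_t-\kappa(y_t)|^2\le\eta^2$, and $|\kappa(y)-\kappa(a)|\le|y-a|+\eta$ for all $y,a$. Put $\bar\delta=(\sqrt\delta+\eta)^2$. A reproduction $a$ of $\kappa(y_t)$, drawn given $(\kappa(y_t),w_t)$, carries the same conditional information about $y_t$. Hence $R_\kappa(\bar\delta)\ge R((\sqrt\delta+2\eta)^2)$. Let $-\lambda$ be a subgradient of $R_\kappa$ at $\bar\delta$, so that $\Lambda=R_\kappa(\bar\delta)+\lambda\bar\delta$.

If $\hat\vt(\pi)\le\delta$, then $\RSS(\pi)\le T\delta$ by \eqref{eq:cv}. Some $g\in\mathcal G$ therefore satisfies
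\[
\prod_tF_g(y_t,w_t,x_{\pi(t)})\ge e^{-\lambda T\bar\delta}.
\]
By \eqref{eq:count}, there are only $e^{O(N\log T)}=e^{o(T)}$ distinct matrices $(F_g(y_t,w_t,x_s))_{t,s}$. A union bound, Markov's inequality, \eqref{eq:per} and Lemma \ref{l:lln}(iv) give
\[
\Hh(\delta)\le\exp\{\lambda T\bar\delta-T\Lambda+o_P(T)\}=\exp\{-TR_\kappa(\bar\delta)+o_P(T)\}.
\]
Let $\eta\to0$ and use the continuity of $R$.
\end{proof}

The lower bound constructs permutations that encode the response in the covariate. The labels used are those of the functional representation lemma (El Gamal and Kim, 2011, Appendix B).

\begin{lemma}\label{l:low}
Under Conditions \ref{c:1} and \ref{c:2}, $T^{-1}\log\Hh(\delta)\ge-R(\delta)-o_P(1)$ for rational $\delta>0$.
\end{lemma}
\begin{proof}
Fix $\eta>0$, and drop the time index for population quantities. By continuity, some $a$ has $\E|y-a|^2<\delta$ and $I(y;a|w)<R(\delta)+\eta$. By data processing we may take $a$ finite-valued. Choose a finite-valued function $\tilde y$ of $y$ with
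\[
\delta^*=\big\{(\E|\tilde y-a|^2)^{1/2}+(\E|y-\tilde y|^2)^{1/2}\big\}^2<\delta .
\]
By martingale convergence, some finite-valued function $\tilde w$ of $w$ has $I^*=I(\tilde y;a|\tilde w)<R(\delta)+\eta$.

Define a label $L=(L_i)$, indexed by the values of $\tilde w$. Set $L_{\tilde w}=a$, and draw every other $L_i$ independently from the law of $a$ given $\tilde w=i$. Then $L$ is independent of $\tilde w$, and $I(L;(\tilde w,\tilde y))=I^*$. Since $x_t$ has no atoms, some function $\psi(x_t)$ has the law of $L$. Let $g(w,x)=\psi(x)_{\tilde w}$, which is a step function.

Reserve the first $n=\lfloor\varepsilon T\rfloor$ rows. On the other rows, the empirical laws of $(\tilde w_t,\tilde y_t)$ and of $\psi(x_t)$ converge almost surely. There is thus an integer table with these margins whose normalization tends to the joint law of $(\tilde w,\tilde y)$ and $L$. To construct it, round down $1-o(1)$ times the target table and fill the remainder arbitrarily.

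Let $\mathcal P$ be the set of permutations that preserve $\{1,\ldots,n\}$ and produce this table from the pairs $((\tilde w_t,\tilde y_t),\psi(x_{\pi(t)}))$, $t>n$. The hypergeometric formula and Stirling's formula give
\begin{equation}\label{eq:size}
\frac{\#\mathcal P}{T!}=\binom Tn^{-1}e^{-(T-n)I^*+o(T)}\ge e^{-T\{R(\delta)+2\eta\}}
\end{equation}
for small $\varepsilon$ and large $T$. Uniformly over $\mathcal P$,
\[
\frac1T\sum_t|y_t-g(w_t,x_{\pi(t)})|^2\le\delta^*+2\varepsilon(\E|y|^2+\sup|g|^2)+o(1).
\]
We choose $\varepsilon$ so small that the limit of the right side is below $\delta$.

Now draw $\pi$ uniformly from $\mathcal P$. By symmetry within the reserved block and within each label class, $\PP(\pi(t)=s\,|\,\text{data})\le C/T$ for all $t,s$ and large $T$. Lemma \ref{l:lln}(iii) then gives $T^{-1}\sum_t|g_T-g|^2(w_t,x_{\pi(t)})\toP0$. So $\RSS(\pi)/T$ stays below $\delta$ by a fixed margin with probability tending to one.

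On the reserved block, $\pi$ is uniform. Lemma \ref{l:lln}(i) and (B) show that $\sum_th_0h_0'(w_t,x_{\pi(t)})\succeq n\mathbf I/2$ with probability tending to one. By \eqref{eq:cv}, $\PP(\hat\vt(\pi)\le\delta)\to1$. Hence, with probability tending to one, at least half of $\mathcal P$ is counted by $\Hh(\delta)$. The claim follows from \eqref{eq:size}.
\end{proof}

The first two theorems follow from these bounds and one more use of (B).

\begin{proof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
Lemmas \ref{l:up} and \ref{l:low} prove Theorem \ref{thm:2} for rational $\delta$. Monotonicity of $\Hh$ and continuity of $R$ extend it to all $\delta>0$.

Theorem \ref{thm:1}(i) follows from \eqref{eq:cv} and Lemma \ref{l:lln}(i)--(ii).

For the upper half of (ii), take a step function $g(w)$ with $\E|y_t-g(w_t)|^2<\vt_0+\eta$. Given the data, apply (B) to the arrays $h_0h_0'(w_t,x_s)$ and $|g_T-g|^2(w_t,x_s)$. By Lemma \ref{l:lln} and \eqref{eq:cv}, with probability tending to one,
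\[
1-\Hh(\vt_0+2\eta)\le4Ne^{-T/(C\zeta)},
\]
where $C$ depends on $\eta$ and $g$. Since $\zeta\log(MN)=o(T)$, a union bound gives $\max_{m\ge2}\hat\vt_m\le\vt_0+o_P(1)$.

For (iii), the conditional probability that $\min_{m\ge2}\hat\vt_m>\delta$ is $\{1-\Hh(\delta)\}^{M-1}$. If $0<\delta<\delta_c$, then $R(\delta)>c$, and this probability tends to one. If $c>0$ and $\delta>\delta_c$, then $R(\delta)<c$, because a convex nonincreasing function that reaches zero is strictly decreasing where it is positive. The probability then tends to zero. For $c=0$, the upper bound follows from $\hat\vt_2\le\vt_0+o_P(1)$. Finally, the lower half of (ii) is (iii) with $c=0$.
\end{proof}

The proof of Theorem \ref{thm:3} follows the approach of Hoeffding (1952), and studies finitely many independent permutations jointly. Assume Conditions \ref{c:3} and \ref{c:4}, and fix $J\ge2$.

Row $t$ uses the times $\pi_1(t)=t,\pi_2(t),\ldots,\pi_J(t)$. All but the first are called \emph{borrowed}. Call row $t$ \emph{bad} if two of its times are less than $2\ell$ apart, or if some $s\ne t$ and $m,n\ge2$ satisfy $|\pi_m(s)-t|<\ell$ and $|\pi_n(t)-s|<\ell$. The expected number of bad rows is $O(\ell^2)$. Moments below are computed given permutations with at most $\ell^3$ bad rows, an event whose probability tends to one.

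Put $h_{1,t}=h_1(v_t)$, and $h_{m,t}=h_0(w_t,x_{\pi_m(t)})$ for $m\ge2$. Define
\[
\xi_t=T^{-1/2}(h_{m,t}\otimes u_t)_{m\le J},\qquad S_m=T^{-1/2}\sum_th_{m,t}u_t' .
\]
For a good row, $\xi_t$ decouples to the centered \emph{ideal law} of $T^{-1/2}(\xi^{(m)})_{m\le J}$ in \eqref{eq:ideal}. Under that law, for fixed $z$ and $k\ge2$,
\begin{equation}\label{eq:mom}
\E|z'\xi_t|^3\le C|z|^3\zeta^{1/2}T^{-3/2},\qquad \E|\xi_t|^k\le C_kN\zeta^{k/2-1}T^{-k/2}.
\end{equation}
Join two good rows if their time sets are at distance less than $\ell$. This graph has degree $O(\ell)$. The variance of a sum over good rows, or over folds of good rows, is therefore at most $C\ell$ times the sum of the second moments, up to a negligible term.

We also need the orthogonality relation
\begin{equation}\label{eq:orth}
\E[\xi_s\xi_t']\ \text{is negligible for good rows}\ s<t.
\end{equation}
Suppose first that no borrowed time of either row is within $\ell$ of $t$. Every other time involved is then smaller than $t$ or at least $t+\ell$. We decouple the later times and use $\E[u_t|\mathcal F_t]=0$. Otherwise, some $\pi_m(s)$ is within $\ell$ of $t$. Goodness then forces $t\ge s+\ell$ and keeps all borrowed times at distance at least $\ell$ from $s$. The same argument now applies to $u_s$.

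\begin{lemma}\label{l:clt}
The variables $\chi_m=(|S_m|^2-\tr\Gamma_{mm})/\sqrt{2N}$, $m\le J$, converge jointly to a centered Gaussian vector with covariances $\gamma_{mn}$.
\end{lemma}

The proof uses Gaussian interpolation under local dependence, as in R\"ollin (2013).

\begin{proof}
Bad rows contribute $O_P(\ell^3\sqrt{\zeta/T})=o_P(1)$ to $S_m$, while $|S_m|=O_P(\sqrt N)$ by \eqref{eq:orth}. We may thus work with $S=\sum_{t\text{ good}}\xi_t$.

Let $\xi_t^*$ have the ideal law, and let $W$ be centered Gaussian with covariance $\sum_{t\text{ good}}\E\xi_t^*\xi_t^{*\prime}$, all independent of each other and of the data. For a symmetric matrix $A$ with $\|A\|=O(1)$, put $\phi(z)=\exp(iz'Az/\sqrt N)$ and $S_\theta=\sqrt\theta S+\sqrt{1-\theta}\,W$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\frac{d}{d\theta}\E\phi(S_\theta)=\frac12\sum_{t\text{ good}}\Big\{\theta^{-1/2}\E\,\partial\phi(S_\theta)[\xi_t]-\E\,\partial^2\phi(S_\theta)[\xi_t^*,\xi_t^*]\Big\}.
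\end{equation}

Fix $t$. Let $\Xi_k$ be the sum of $\xi_s$ over rows within graph distance $k$ of $t$, and put $z_k=S_\theta-\sqrt\theta\,\Xi_k$. Then $z_k$ decouples from the rows within distance $k-1$. So $\E\,\partial\phi(z_1)[\xi_t]$ is negligible. Up to $\theta^{-1/2}$ times a negligible quantity, the first term in braces equals
\[
\int_0^1\E\,\partial^2\phi(z_1+r\sqrt\theta\,\Xi_1)[\xi_t,\Xi_1]\,dr .
\]
If both second derivatives were evaluated at $z_2$, the two terms would cancel up to a negligible error, by decoupling and \eqref{eq:orth}.

Moving them to $z_2$ produces $\ell^{O(1)}$ third derivatives. Each direction is $\xi_t^*$ or some $\xi_s$ within distance $2$ of $t$. Each base point lies within $\Omega$ of $z_3$, where $\Omega$ is the sum of $|\xi_s|$ over rows within distance $3$. At such a point, differentiation gives
\[
|\partial^3\phi[a_1,a_2,a_3]|\le C\prod_{j=1}^3\mathsf p(a_j),\qquad
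\mathsf p(a)=\frac{|z_3'Aa|+\Omega|a|}{\sqrt N}+\frac{|a|}{N^{1/4}} .
\]
Color the graph with $O(\ell)$ colors. Each class decouples into independent centered vectors, whose sum has fourth moment $O(N^2)$. Hence $\E|z_3|^4=O(\ell^4N^2)$.

Each direction $a$ decouples from $z_3$, so \eqref{eq:mom} gives $\E\,\mathsf p(a)^3\le\ell^{O(1)}N^{1/4}\zeta^{1/2}T^{-3/2}$. We apply H\"older's inequality, sum over $t$ and integrate \eqref{eq:stein}:
\[
|\E\phi(S)-\E\phi(W)|\le\ell^{O(1)}N^{1/4}\sqrt{\zeta/T}\to0 .
\]

Take $A$ to be a multiple of the identity on each block $m$. After centering, $W'AW$ is a sum of $O(N)$ independent centered $\chi^2_1$ variables with bounded weights. Divided by $\sqrt{2N}$, it is asymptotically normal. Since $\operatorname{Cov}(|W_m|^2,|W_n|^2)=2|\E W_mW_n'|^2$ and $\E W_mW_n'=\{1+O(\ell^3/T)\}\Gamma_{mn}$, the claim follows.
\end{proof}

\begin{lemma}\label{l:exp}
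Let $U$ have rows $u_t'$. For $m\le J$,
\begin{align*}
\RSS(\pi_m)&=|U|^2+\mathbf 1\{m\ge2\}\,T(\vt_0-\vt_1)-|S_m|^2+o_P(\sqrt N),\\
T\hat\vt_m&=\RSS(\pi_m)+2\tr\Gamma_{mm}+o_P(\sqrt N).
\end{align*}
\end{lemma}
\begin{proof}
By Lemma \ref{l:gram}, $T^{-1}\sum_th_{m,t}h_{m,t}'=\mathbf I+o_P(N^{-1/2})$ in operator norm. Let $e_t=(f_1-g_1)(v_t)$ if $m=1$, and $e_t=f_1(v_t)-g_0(w_t,x_{\pi_m(t)})$ otherwise. These are bounded, with $\E|e_t|^2=O(\sqrt N/T)$. If $E$ has rows $e_t'$ and $P$ is the hat matrix, then
\[
\RSS(\pi_m)=|U|^2+|E|^2+2\langle U,E\rangle-|P(U+E)|^2 .
\]

The sum $\sum_t|f_1(v_t)-f_0(w_t)|^2$ has mean $T(\vt_0-\vt_1)$ and variance $O(\ell\sqrt N)$. As $Tr_T^2=o(\sqrt N)$, we get $|E|^2=\mathbf 1\{m\ge2\}T(\vt_0-\vt_1)+o_P(\sqrt N)$. On good rows, $u_t'e_t$ has negligible mean. Thus $\langle U,E\rangle=O_P(\ell^{1/2}N^{1/4}+\ell^3)=o_P(\sqrt N)$.

Let $V=T^{-1/2}\sum_th_{m,t}e_t'$. After a good row is decoupled, the part $f_1-f_0$ of $e_t$ contributes nothing to the mean, because $\E[f_1(v_t)-f_0(w_t)|w_t]=0$. By Bessel's inequality, the remaining parts contribute a deterministic matrix $\bar V$ with $|\bar V|\le\sqrt T r_T$. The sum over good rows has variance $O(\ell\zeta\sqrt N/T)=o(1)$, and bad rows contribute $o(1)$. So $V=\bar V+o_P(1)$.

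By \eqref{eq:orth}, $\langle S_m,\bar V\rangle=O_P(|\bar V|)$. Therefore
\[
|P(U+E)|^2=\{1+o_P(N^{-1/2})\}|S_m+V|^2=|S_m|^2+o_P(\sqrt N),
\]
which proves the first expansion.

For the second, define a seminorm on matrices $A$ with rows $a_t'$ by
\[
|A|_*^2=\frac1T\sum_k\Big|\sum_{t\in I_k}h_{m,t}a_t'\Big|^2\le\frac{b\zeta}T|A|^2 .
\]
Let $\hat U$ be the in-sample residual matrix. Since $\max_k\|P_k\|=O_P(\zeta/T)$, expanding $(\mathbf I-P_k)^{-2}$ gives
\[
T\hat\vt_m-\RSS(\pi_m)=\{2+O_P(\zeta/T)\}\sum_k\tr(\hat U_k'P_k\hat U_k)=\{2+o_P(N^{-1/2})\}|\hat U|_*^2 .
\]
Let $U^\circ$ be $U$ with its bad rows set to zero. From $\hat U-U=E-P(U+E)$ we get $|\hat U-U^\circ|^2=O_P(N)$, and so $|\hat U-U^\circ|_*=o_P(1)$. By \eqref{eq:mom} and \eqref{eq:orth}, $|U^\circ|_*^2$ has mean $\tr\Gamma_{mm}+o(1)$ and variance $O(\ell N\zeta/T)=o(1)$. Hence $|\hat U|_*^2=\tr\Gamma_{mm}+o_P(\sqrt N)$.
\end{proof}

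The limit law of the quantile is now identified through its moments.

\begin{proof}[Proof of Theorem \ref{thm:3}]
By Lemma \ref{l:exp}, for $m\ge2$,
\[
\frac{T(\hat\vt_m-\hat\vt_1)}{\sqrt{2N}}=\Delta+\frac{\tr\Gamma_{22}-\tr\Gamma_{11}}{\sqrt{2N}}-(\chi_m-\chi_1)+o_P(1).
\]
By Lemma \ref{l:clt}, the differences $\chi_m-\chi_1$ have a Gaussian limit with variances $\sigma^2+\tau^2$ and covariances $\tau^2$. This holds for every $J$, so $\tau^2\ge0$. The limit can be written $\tau Z+\sigma Z_m$ with independent standard normal variables. As $\sigma>0$,
\[
\E\,\hat Q_\infty^{\,J-1}=\PP(\hat\vt_m\le\hat\vt_1\text{ for }2\le m\le J)\to\E\,\Phi\Big(\frac{\tau Z-\Delta-\nu}\sigma\Big)^{J-1}.
\]
Convergence of moments on $[0,1]$ implies convergence in law, and $\hat Q_M-\hat Q_\infty\toP0$. For the midpoint statistic, Lemma \ref{l:exp} gives the same expansion without the trace term.
\end{proof}

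Theorem \ref{thm:4} combines the first two theorems.

\begin{proof}[Proof of Theorem \ref{thm:4}]
For small $\eta>0$, Theorem \ref{thm:1}(i) gives $\Hh(\vt_1-\eta)\le\hat Q_\infty\le\Hh(\vt_1+\eta)$ with probability tending to one. Theorem \ref{thm:2} and Lemma \ref{l:R} then give the exponent and the criterion for its positivity.

Given the data, $M\hat Q_M-1$ is binomial with parameters $M-1$ and $\hat Q_\infty$. By the inequalities of Markov and Chebyshev, $\hat Q_M/\max\{\hat Q_\infty,1/M\}$ is bounded away from zero and infinity in probability. If $c<R(\vt_1)$, the binomial mean tends to zero.
\end{proof}

It remains to compute the constants of Theorem \ref{thm:3} for the two featurizers.

\begin{proof}[Proof of Corollary \ref{cor:1}]
We first treat (P), together with the space of polynomials of total degree at most $n$. Both $\mu_j$ dominate a fixed multiple of Lebesgue measure. Legendre bases then give $\zeta=O(N)$ for (P), and $\zeta=O(n^{2D})=O(N^2)$ for polynomials. The theorems of Taylor and Jackson give $r_T=O(N^{-s/D})$. So Condition \ref{c:4} holds in the stated ranges of $\rho$.

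Integrating $x$ out of either space leaves a space of functions of $w$ with dimension $O(N^{1-p/D})$. Thus $\Gamma_{12}$ and $\Gamma_{23}$ have rank $o(N)$ and bounded norm, and $\gamma_{12}=\gamma_{23}=0$.

With constant covariance, $\Gamma_{11}=\Gamma_{22}=\mathbf I\otimes\Sigma$. Hence $\nu=0$ and $\tau=\sigma=|\Sigma|$.

For (P) with covariance $\Sigma(w)$, both matrices are block diagonal over the cells. By uniform continuity, each block is $\mathbf I\otimes\Sigma(w^*)+o(1)$, uniformly, where $w^*$ is the $w$-coordinate of the cell center. So $\gamma_{11}=\gamma_{22}=\int|\Sigma(w)|^2dw$, and $\tau=\sigma$.

For (N), fix $n$ and expand over multi-indices $\iota$, uniformly on the cube:
\[
\tanh(\omega_{i0}+\varsigma\,\omega_i'v)=\sum_{|\iota|\le n}C_{i\iota}\,\varsigma^{|\iota|}v^\iota+O(\varsigma^{n+1}),\qquad
C_{i\iota}=\frac{\tanh^{(|\iota|)}(\omega_{i0})\,\omega_i^\iota}{\iota!}.
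\]
Here $|\iota|$ is the total degree. The columns of the square matrix $(C_{i\iota})$ are linearly independent analytic functions, evaluated at independent Gaussian points. The matrix is therefore almost surely invertible. Applying its inverse and dividing by $\varsigma^{|\iota|}$ gives a basis of the network's span equal to $v^\iota+O(\varsigma)$.

The statistic, $\zeta$, and the traces and norms of the $\Gamma_{mn}$ depend only on the span. As $\varsigma\to0$, the last three converge to their polynomial values, and the approximants converge uniformly. This convergence is uniform over the laws considered, because their Gram matrices are bounded below. Choose $\varsigma_T$ so that, with probability at least $1-T^{-2}$, all these discrepancies are below $T^{-2}$ for every $\varsigma\le\varsigma_T$. By the Borel--Cantelli lemma, the polynomial calculation then applies to almost every draw of the weights.
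\end{proof}

\end{document}
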